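\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\smax}{\sigma_\mathrm{max}}
\newcommand{\smin}{\sigma_\mathrm{min}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bb}{{\bm b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Conditioning Theorem for Sparse Relaxed Regularized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of first-order methods for regularized regression depends on the spectrum of the data misfit. Sparse relaxed regularized regression (SR3) changes this spectrum, and the main theorem of Zheng, Askham, Brunton, Kutz, and Aravkin describes how. We give a short proof of their theorem from the normal equations, written as a pair of matrix identities. The argument has three advantages: (1) the formula for the relaxed Hessian takes one line, (2) a single substitution replaces the singular value decomposition in the lower bound and removes its rank hypothesis, and (3) the statement about solution sets needs no computation and covers every regularization operator. The same identities give the full spectrum for matrices of any shape, without the generalized singular value decomposition used in later work.
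\end{abstract}

\section{Introduction}

Eliminating variables is a basic way to make a regression problem easier. Its effect on conditioning is especially useful for nonsmooth problems, which are often solved by first-order methods. We consider
\begin{equation}
\label{eq:generic}
\min_{\bx}~\frac12\|\bA\bx-\bb\|^2+\lambda R(\bC\bx),
\end{equation}
with data $\bb\in\R^m$, matrices $\bA\in\R^{m\times d}$ and $\bC\in\R^{n\times d}$, and a regularizer $R$ of weight $\lambda\ge0$. The SR3 method of Zheng et al.~\cite{sr3} moves $R$ onto an auxiliary variable and then eliminates $\bx$, so that a new matrix $\bF_\kappa$ takes the place of $\bA$. Their main result~\cite[Theorem~1]{sr3} compares the two matrices, and underlies their comparison of convergence rates.

The algebra of elimination has a long history. Woodbury's inversion formula dates from 1950~\cite{woodbury}; its derivations, and the related push-through identity, are discussed in~\cite{henderson,hager}. Anderson and Duffin introduced the parallel sum of matrices in 1969~\cite{anderson}, and Golub and Pereyra developed variable projection in 1973~\cite{golub}. Writing normal equations as two coupled equations, one of which defines the residual, is also classical; see Strang~\cite{strang}. Brice\~no-Arias and Rold\'an use such a pair to compute resolvents of composite monotone operators~\cite[Theorem~3.1]{briceno}.

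We know of two derivations of the spectral properties of $\bF_\kappa$. The original one~\cite{sr3} leaves the formula for $\bF_\kappa^\top\bF_\kappa$ to the reader, and then uses singular value decompositions (SVDs) of $\bC$ and of $\bA$. Luiken and van Leeuwen~\cite[Theorem~2.2 and Corollary~2.3]{luiken} obtain the SVD of $\bF_\kappa$ from the generalized SVD of $(\bA,\bC)$, in two ranges of the dimensions.

\noindent
{\bf Contributions.}
We prove the whole theorem by keeping the normal equations in their coupled form. The tools are the classical ones above, and each identity is derived where it is needed. Our contribution is the observation that they make both the changes of basis and the case analysis on dimensions unnecessary. Section~\ref{sec:method} states the theorem and sets up the two identities, and the Appendix completes the proof. Two clauses of the original statement need a specific reading to be true in general; Section~\ref{sec:results} gives examples that show why.

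\section{Method}
\label{sec:method}

For a parameter $\kappa>0$ and an auxiliary variable $\bw\in\R^n$, set
\[
J(\bx,\bw)=\frac12\|\bA\bx-\bb\|^2+\frac{\kappa}{2}\|\bw-\bC\bx\|^2 .
\]
SR3 minimizes $J(\bx,\bw)+\lambda R(\bw)$ over both variables. Following~\cite{sr3}, we require throughout that
\[
\bH_\kappa=\bA^\top\bA+\kappa\bC^\top\bC
\]
be invertible, and hence positive definite.

\subsection{The Value Function and Its Spectrum}

For fixed $\bw$, the only minimizer of $J(\cdot,\bw)$ is $\bx(\bw)=\bH_\kappa^{-1}(\bA^\top\bb+\kappa\bC^\top\bw)$. Its residual is affine in $\bw$:
\[
\begin{bmatrix}\bA\bx(\bw)-\bb\\ \sqrt\kappa\,(\bw-\bC\bx(\bw))\end{bmatrix}
=\bF_\kappa\bw-\bg_\kappa,
\]
where
\begin{equation}
\label{eq:Fdef}
\begin{aligned}
\bF_\kappa&=\begin{bmatrix}\kappa\bA\bH_\kappa^{-1}\bC^\top\\
\sqrt\kappa\,(\bI-\kappa\bC\bH_\kappa^{-1}\bC^\top)\end{bmatrix},\\
\bg_\kappa&=\begin{bmatrix}\bI-\bA\bH_\kappa^{-1}\bA^\top\\
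\sqrt\kappa\,\bC\bH_\kappa^{-1}\bA^\top\end{bmatrix}\bb .
\end{aligned}
\end{equation}
The value function is therefore $\min_{\bx}J(\bx,\bw)=\frac12\|\bF_\kappa\bw-\bg_\kappa\|^2$, and the SR3 problem becomes
\begin{equation}
\label{eq:reduced}
\min_{\bw}~\frac12\|\bF_\kappa\bw-\bg_\kappa\|^2+\lambda R(\bw).
\end{equation}

Singular values are listed as $\sigma_1\ge\sigma_2\ge\cdots$. For a $p\times q$ matrix we write $\smax=\sigma_1$, $\smin=\sigma_{\min(p,q)}$, and $\cond=\smax/\smin$. A positive number divided by zero is $+\infty$. The spectral results involve the function
\[
\varphi(t)=\frac{t}{1+t/\kappa},
\]
an increasing bijection from $[0,\infty)$ onto $[0,\kappa)$. For $t>0$ it satisfies $1/\varphi(t)=1/t+1/\kappa$.

\begin{theorem}[after Zheng et al.~\cite{sr3}]
\label{thm:main}
The following statements hold.

\noindent{\rm(a)} For $\lambda=0$, the map $\bx\mapsto\bC\bx$ is a bijection from the solutions of~\eqref{eq:generic} onto those of~\eqref{eq:reduced}. In particular, the two sets are equal if $\bC=\bI$.

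\noindent{\rm(b)} We have $\mathbf 0\preceq\bF_\kappa^\top\bF_\kappa\preceq\kappa\bI$, and for $1\le i\le n$,
\begin{align}
\label{eq:FtF}
\bF_\kappa^\top\bF_\kappa&=\kappa\bI-\kappa^2\bC\bH_\kappa^{-1}\bC^\top,\\
\label{eq:sv}
\sigma_i(\bF_\kappa^\top\bF_\kappa)&=\kappa-\kappa^2\sigma_{n-i+1}(\bC\bH_\kappa^{-1}\bC^\top).
\end{align}

\noindent{\rm(c)} For every $\bC\ne\mathbf 0$,
\begin{equation}
\label{eq:lower}
\smin(\bF_\kappa^\top\bF_\kappa)\ge
\varphi\!\left(\frac{\smin(\bA^\top\bA)}{\smax(\bC^\top\bC)}\right).
\end{equation}

\noindent{\rm(d)} If $\bC=\bI$, then for $1\le i\le d$,
\begin{align}
\label{eq:FtFI}
\bF_\kappa^\top\bF_\kappa&=\bA^\top(\bI+\bA\bA^\top/\kappa)^{-1}\bA,\\
\label{eq:svI}
\sigma_i(\bF_\kappa^\top\bF_\kappa)&=\varphi\bigl(\sigma_i(\bA^\top\bA)\bigr).
\end{align}
If also $\bA\neq\mathbf 0$, then with $r=\min(m,d)$,
\begin{equation}
\label{eq:cond}
\frac{\sigma_1(\bF_\kappa)}{\sigma_r(\bF_\kappa)}
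=\cond(\bA)\sqrt{\frac{\kappa+\smin(\bA)^2}{\kappa+\smax(\bA)^2}}\;.
\end{equation}
\end{theorem}

This statement differs from~\cite[Theorem~1]{sr3} in three places.
\begin{itemize}
\item Part (c) is stronger: the original assumes $n\ge d$ and $\bC^\top\bC$ invertible.
\item The original asserts that the solution sets in (a) are equal, and its proof treats $\bC=\bI$. In general one set lies in $\R^d$ and the other in $\R^n$, so they must be identified through $\bC$.
\item The original writes $\cond(\bF_\kappa)$ on the left of~\eqref{eq:cond}. This is the same quantity when $m\ge d$. When $m<d$, one must discard the $d-m$ zero singular values that the shape of $\bA$ forces on $\bF_\kappa$, as~\eqref{eq:cond} does.
\end{itemize}

\subsection{Two Identities from the Normal Equations}

Define
\begin{equation}
\label{eq:XS}
\bX=\kappa\bH_\kappa^{-1}\bC^\top,\qquad \bS=\kappa(\bI-\bC\bX).
\end{equation}
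The two blocks of $\bF_\kappa$ are $\bA\bX$ and $\bS/\sqrt\kappa$, and $\bS$ is the right side of~\eqref{eq:FtF}. These matrices satisfy
\begin{align}
\label{eq:one}
\bC\bX+\bS/\kappa&=\bI,\\
\label{eq:two}
\bA^\top\bA\bX&=\bC^\top\bS.
\end{align}
Indeed, \eqref{eq:one} restates the definition of $\bS$, and~\eqref{eq:two} is the equation $\bH_\kappa\bX=\kappa\bC^\top$ with $\kappa\bC^\top\bC\bX$ moved to the right. The choice of $\bS$ is suggested by the known formula $\kappa(\bw-\bC\bx(\bw))$ for the gradient of the value function~\cite[Theorem~1]{relax}, although we do not use that result.

The Appendix deduces parts (b)--(d) from this pair. The pair also determines every eigenspace of $\bF_\kappa^\top\bF_\kappa=\bS$. This recovers the link with generalized singular values found in~\cite{luiken}, for all $m$, $n$, and $d$ at once.

\begin{corollary}
\label{cor:spectrum}
We have $\ker(\bS-\kappa\bI)=\ker\bC^\top$. For each $t\ge0$, the matrix $\bC$ maps
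\[
E_t=\ker(\bA^\top\bA-t\,\bC^\top\bC)
\]
bijectively onto $\ker(\bS-\varphi(t)\bI)$.
\end{corollary}

\begin{proof}
The first claim holds because $\kappa\bI-\bS=\kappa^2\bC\bH_\kappa^{-1}\bC^\top$ and $\bH_\kappa^{-1}\succ\mathbf 0$. For the second, put $c=1+t/\kappa$, so that $\varphi(t)=t/c=\kappa(1-1/c)$.

If $\bx\in E_t$, then $\bH_\kappa\bx=c\kappa\bC^\top\bC\bx$, that is, $\bx=c\bX\bC\bx$. Hence $\bC$ is injective on $E_t$, and applying~\eqref{eq:one} to $\bC\bx$ gives $\bS\bC\bx=\varphi(t)\bC\bx$.

Conversely, let $\bS\bw=\varphi(t)\bw$ and put $\bx=c\bX\bw$. Then~\eqref{eq:one} gives $\bC\bx=\bw$, and~\eqref{eq:two} gives $\bA^\top\bA\bx=t\,\bC^\top\bw$. Thus $\bx\in E_t$.
\end{proof}

For a tight frame, $\bC^\top\bC=\bI$, the nonzero spaces $E_t$ are the eigenspaces of $\bA^\top\bA$. The spectrum of $\bF_\kappa^\top\bF_\kappa$ then consists of $n-d$ copies of $\kappa$ and the $d$ numbers $\varphi(\sigma_i(\bA^\top\bA))$, as in~\cite[Corollary~1]{sr3}.

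\section{Results}
\label{sec:results}

Three small examples account for the form of parts (a), (c), and (d). In each we take $\kappa=1$.

\subsection{Solution Sets for Composite Regularizers}

\noindent{\bf Problem setup.}
Let $m=n=d=1$, $\bA=1$, $\bb=1$, $\bC=2$, and $\lambda=0$.

\noindent{\bf Results.}
Problem~\eqref{eq:generic} has the single solution $x=1$. The value function is $(w-2)^2/10$, so~\eqref{eq:reduced} has the single solution $w=2$. The two sets can therefore differ even when $n=d$.

\subsection{Sharpness of the Lower Bound}

\noindent{\bf Problem setup.}
Let $\bA=\Diag(1,\epsilon)$ with $0<\epsilon<1$, and compare $\bC=\bI$ with $\bC=\bA$.

\noindent{\bf Results.}
In both cases the right side of~\eqref{eq:lower} is $\epsilon^2/(1+\epsilon^2)$. For $\bC=\bI$ this value is attained, by~\eqref{eq:svI}. For $\bC=\bA$, the exact formula~\eqref{eq:inverse} from our proof gives $\bF_\kappa^\top\bF_\kappa=\bI/2$ for every $\epsilon$. That formula thus detects an alignment between $\bA$ and $\bC$ which the bound misses.

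\subsection{Conditioning for Underdetermined Systems}

\noindent{\bf Problem setup.}
Let $\bA=\begin{bmatrix}1&0\end{bmatrix}$ and $\bC=\bI$.

\noindent{\bf Results.}
Here $\bF_\kappa^\top\bF_\kappa=\Diag(1/2,0)$. Both sides of~\eqref{eq:cond} equal $1$, whereas the $3\times2$ matrix $\bF_\kappa$ has $\cond(\bF_\kappa)=+\infty$. The index $r$ in~\eqref{eq:cond} cannot be replaced by $d$.

\section{Discussion and Outlook}

The proof in~\cite{sr3} is already elementary, so we list where the present one saves work.
\begin{itemize}
\item {\it Solution sets.} Exchanging two minimizations replaces the computation and factorization of the gradient, and applies to every $\bC$.
\item {\it The Hessian.} Formula~\eqref{eq:FtF} is proved without expanding any product that contains $\bH_\kappa^{-1}$.
\item {\it The lower bound.} The original factors $\bC$, inverts its singular values, changes basis inside $\bH_\kappa^{-1}$, estimates the resulting matrix, and transfers the estimate through~\eqref{eq:sv}. We substitute~\eqref{eq:two} into~\eqref{eq:one} and take norms. Since $\bC$ is never inverted, its rank plays no role.
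\item {\it The case $\bC=\bI$.} We still diagonalize $\bA^\top\bA$, but need no separate block computations for tall and wide $\bA$.
\end{itemize}
The immediate deductions of the rest of (b) from~\eqref{eq:FtF}, and of~\eqref{eq:cond} from~\eqref{eq:svI}, are the same as in~\cite{sr3}. Compared with~\cite{luiken}, we avoid the existence theorem for the generalized SVD and its dimension-dependent block forms. That paper also treats the left singular vectors and limits in $\kappa$, which Theorem~\ref{thm:main} does not require.

Identities~\eqref{eq:one} and~\eqref{eq:two} involve the misfit only through its Hessian $\bA^\top\bA$. They may therefore be useful in the local analysis of SR3 with other smooth losses.

\appendix

We first list the textbook facts that are used, and then prove the theorem.

\section*{Mathematical Preliminaries}

A linear least squares problem always has a solution, and its solutions are those of the normal equations. A symmetric matrix $\bM\succeq\mathbf 0$ has an orthonormal eigenbasis, and its singular values are its eigenvalues. If it is invertible, then $\|\bM^{-1}\|_2=1/\smin(\bM)$. For any matrix $\bB$, each singular value satisfies $\sigma_i(\bB)^2=\sigma_i(\bB^\top\bB)$, and the norm $\|\bB\|_2=\|\bB^\top\|_2=\smax(\bB)$ is submultiplicative.

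\section*{Theoretical Results}

\subsection*{Proof of Theorem~\ref{thm:main}}

\noindent{\it (a)}
Minimize $J$ in the two possible orders. Minimizing first in $\bw$ shows that its minimizers are the pairs $(\bx,\bC\bx)$ with $\bx$ solving~\eqref{eq:generic}. Minimizing first in $\bx$ shows that they are the pairs $(\bx(\bw),\bw)$ with $\bw$ solving~\eqref{eq:reduced}. So $\bx\mapsto\bC\bx$ and $\bw\mapsto\bx(\bw)$ are inverse bijections between the solution sets.

\medskip
\noindent{\it (b)}
The blocks of $\bF_\kappa$ are $\bA\bX$ and $\bS/\sqrt\kappa$. Using~\eqref{eq:two} and then~\eqref{eq:one},
\[
\bF_\kappa^\top\bF_\kappa
=\bX^\top\!\bA^\top\!\bA\bX+\bS^\top\bS/\kappa
=(\bC\bX+\bS/\kappa)^\top\bS=\bS,
\]
which is~\eqref{eq:FtF}. Thus $\bF_\kappa^\top\bF_\kappa$ and $\kappa^2\bC\bH_\kappa^{-1}\bC^\top$ are positive semidefinite matrices with sum $\kappa\bI$. Each therefore lies between $\mathbf 0$ and $\kappa\bI$, and their eigenvalues, taken in opposite orders, add up to $\kappa$. This is~\eqref{eq:sv}.

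\medskip
\noindent{\it (c)}
If $\bA^\top\bA$ is singular, the right side of~\eqref{eq:lower} is zero. Otherwise~\eqref{eq:two} gives $\bX=(\bA^\top\bA)^{-1}\bC^\top\bS$, and~\eqref{eq:one} becomes
\begin{equation}
\label{eq:inverse}
\bigl(\bC(\bA^\top\bA)^{-1}\bC^\top+\bI/\kappa\bigr)\,\bS=\bI,
\end{equation}
an instance of Woodbury's formula. The first factor is $\bS^{-1}$, and taking its norm gives
\[
\frac1{\smin(\bS)}\le\frac{\smax(\bC^\top\bC)}{\smin(\bA^\top\bA)}+\frac1\kappa .
\]
Taking reciprocals gives~\eqref{eq:lower}.

\medskip
\noindent{\it (d)}
For $\bC=\bI$, equations~\eqref{eq:XS} and~\eqref{eq:two} give
\[
\bS=\bA^\top\bA\,(\bI+\bA^\top\bA/\kappa)^{-1}.
\]
The push-through identity $(\bI+\bA\bA^\top/\kappa)\bA=\bA(\bI+\bA^\top\bA/\kappa)$ turns this into~\eqref{eq:FtFI}. The same display shows that an eigenbasis of $\bA^\top\bA$ is an eigenbasis of $\bS$, with each eigenvalue $t$ replaced by $\varphi(t)$. Since $\varphi$ is increasing, \eqref{eq:svI} follows. Taking square roots,
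\[
\sigma_i(\bF_\kappa)=\frac{\sqrt\kappa\,\sigma_i(\bA)}{\sqrt{\kappa+\sigma_i(\bA)^2}},\qquad 1\le i\le r,
\]
and the ratio of the cases $i=1$ and $i=r$ is~\eqref{eq:cond}. \hfill$\square$

\end{document}
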